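# Attractor Dimension and the Exact Convergence Threshold of Independent Natural Policy Gradient in Games with Entropy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropy-regularized independent natural policy gradient (NPG) in general $n$-agent games with rewards in $[0,1]$. Existing guarantees for general games need a regularization factor $\tau$ so large that the quantal response equilibrium (QRE) is unique. We prove a guarantee for every $\tau>0$: all trajectories approach a set of dimension at most $n/(4\tau^2)$, however many actions the agents have. The constant $1/4$ is optimal. The same analysis determines how much regularization convergence requires. With a small step size, NPG converges in every two-agent game if $\tau>1/\sqrt8$, even when there are several QREs. For every $\tau<1/\sqrt8$, there is a $4\times4$ game whose only QRE is unstable under NPG and under a broad class of independent learning rules, including momentum and optimistic methods. For $n$ agents the threshold is $\sqrt{n/(4\pi)}+O(1)$.

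## I. INTRODUCTION

The simplest approach to multi-agent reinforcement learning is to let each agent run a single-agent algorithm on its own reward. Natural policy gradient (NPG) with entropy regularization is a standard choice. Its rest points are the quantal response equilibria (QRE) [2]. The algorithm and its variants are well understood in potential games [3] and zero-sum games [4], [5]. In general games, it can cycle or behave chaotically [6].

Sun, Liu, Kumar and Shahrampour [1] showed that enough regularization removes these difficulties. For rewards in $[0,1]$, independent NPG converges linearly in every game once $\tau>2\sum_i|\mathcal A_i|$. They also noted that a large $\tau$ leaves the agents far from rational, and their experiments converge at much smaller values. This leaves two questions. How much regularization does convergence require? What does regularization still guarantee when it is too weak to give convergence?

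We answer both with one estimate. A contraction argument shows that the update shrinks lengths, which requires a large $\tau$. We show that for every $\tau$, repeated updates shrink $d$-dimensional volumes as soon as $d>n/(4\tau^2)$.

### A. Contributions

1. In Section III-B we prove that the attractor of independent NPG has dimension at most $n/(4\tau^2)$, for every game, every $\tau>0$ and every step size $\eta\le1/\tau$. We give sharper constants for two agents and for large $\tau$.
2. In Section III-C we prove convergence in all games for $\tau>1/\sqrt8$ when $n=2$, and for $\tau>1+\sqrt{n/(4\pi)}$ in general. The step size and the bound on the cumulative QRE-gap do not depend on the action sets.
3. In Section IV we show that the dimension bounds are asymptotically attained. We also show that the convergence threshold is exact for $n=2$, and exact up to an additive constant for large $n$. Momentum and optimism cannot lower it.

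### B. Related Works

*a) Independent Learning in Games:* Hussain, Belardinelli and Piliouras [7] proved convergence of the continuous-time dynamics for $\tau>\delta(n-1)$. Here $\delta$ bounds the influence of one agent on another's reward, and $\delta=1$ in the worst case. Instance-dependent conditions are known for network games [8] and affine logit systems [9]. Like [1], these conditions force the QRE to be unique. Our convergence theorem extends into a range where uniqueness is false. Area contraction was used for $2\times2$ games, where the dynamics are planar, in [10].

Galla and Farmer [6] measured attractor dimensions numerically and could not tell whether they stay bounded as the number of actions grows. Their rewards are Gaussian, with a scaling tied to the number of actions, so our result does not settle their model. It shows that the dimension stays bounded for a fixed reward range and fixed $\tau$. We know of no earlier bound of this kind.

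Impossibility results for uncoupled learning go back to Hart and Mas-Colell [11], and higher-order rules are studied in [12], [13]. In particular, [13] shows that a real unstable eigenvalue defeats every stable payoff filter in higher-order replicator dynamics. We use the same sign-change argument. What is new is a game, arbitrarily close to the threshold, whose *only* QRE has such an eigenvalue.

*b) Volume Contraction:* Douady and Oesterlé [14] and Hunt [15] showed that volume contraction bounds dimension, a method widely used in fluid mechanics [16]. Smith [17] and Li and Muldowney [18] showed that area-contracting flows approach equilibria; see also [19]. Section III-C is a quantitative, discrete-time form of their idea. Our main technical contribution is the volume estimate for games, Lemma III.3.

## II. PROBLEM FORMULATION

We write $|x|$ for the Euclidean norm, $\operatorname{osc}f=\max f-\min f$, and $\preceq$ for the positive semidefinite order. Hausdorff and upper box dimension are denoted by $\dim_H\le\dim_B$. In numerical constants such as $2\pi$, the letter $\pi$ is the usual number. Elsewhere it is a policy.

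### A. Multi-Agent Games

There are $n\ge2$ agents. Agent $i$ has a finite action set $\mathcal A_i$, a reward $r_i:\mathcal A_1\times\dots\times\mathcal A_n\to[0,1]$, and a policy $\pi_i\in\Delta(\mathcal A_i)$. Actions are drawn independently. The marginalized reward of agent $i$ is
$$\bar r_i(a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}}[r_i(a_i,a_{-i})].$$

### B. Entropy Regularization in Games

Given $\tau>0$, agent $i$ maximizes $\langle\pi_i,\bar r_i\rangle+\tau\mathcal H(\pi_i)$, where $\mathcal H$ is the Shannon entropy. The maximizer is the *logit response* $\operatorname{softmax}(\bar r_i/\tau)$.

**Definition II.1 (Quantal Response Equilibrium).** A joint policy is a QRE if every agent plays its logit response.

The largest regularized gain available to a single agent is
$$\text{QRE-gap}(\pi)=\tau\max_i\mathrm{KL}\big(\pi_i\,\|\operatorname{softmax}(\bar r_i/\tau)\big).$$

## III. MAIN RESULTS

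We first write NPG as a map on logits. We then bound the dimension of its attractor, and finally prove convergence when that bound is below two.

### A. Algorithm Update

Starting from a policy with full support, independent NPG [1], [3] performs
$$\pi_i^{k+1}(a_i)\propto\pi_i^k(a_i)^{1-\eta\tau}\exp\big(\eta\bar r_i^k(a_i)\big).$$
Throughout, $\alpha:=\eta\tau\in(0,1]$. Write $\pi_i=\operatorname{softmax}(\theta_i)$, where $\theta$ lies in
$$E=\prod_i\big(\mathbb R^{\mathcal A_i}/\text{constants}\big),\qquad\|\theta\|=\max_i\operatorname{osc}\theta_i .$$
Put $B(\theta)=(\bar r_i/\tau)_i$ and $v(\theta)=B(\theta)-\theta$. The update is $\theta^{k+1}=T(\theta^k)$, where
$$T(\theta)=(1-\alpha)\theta+\alpha B(\theta)=\theta+\alpha v(\theta).$$
The QREs are the zeros of $v$. Differentiating the product distribution gives the Jacobian
$$(\partial B(\theta)h)_i(a_i)=\frac1\tau\,\mathbb E_{a_{-i}}\Big[\big(r_i(a_i,a_{-i})-\tfrac12\big)\sum_{j\ne i}\big(h_j(a_j)-\mathbb E_{\pi_j}h_j\big)\Big].\tag{1}$$

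Since $\|B\|\le1/\tau$, we have
$$\|\theta^k\|\le1/\tau+(1-\alpha)^k\|\theta^0\|.\tag{2}$$
The ball $K=\{\|\theta\|\le2/\tau\}$ is mapped into itself, and every trajectory enters it. The *attractor* is
$$\Omega=\bigcap_{k\ge0}T^k(K).$$
It is compact, satisfies $T(\Omega)=\Omega$, and is approached by every trajectory. It contains every point with a bounded backward orbit, and hence all QREs, cycles and limit sets.

### B. Dimension Analysis

We use two known results. For a linear map with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and for $d=j+s$ with $j$ an integer and $0\le s<1$, put $\mathrm{sv}_d=\sigma_1\cdots\sigma_j\sigma_{j+1}^s$.

**Lemma III.1 ([15], extending [14]).** *Let $f$ be a $C^1$ self-map of $\mathbb R^N$, let $\Omega$ be compact with $f(\Omega)=\Omega$, and let $0<d\le N$. If $\mathrm{sv}_d(\partial f)<1$ on $\Omega$, then $\dim_B\Omega\le d$.*

**Lemma III.2 ([20]).** *Let $X_j$ be independent and centered, with $|X_j|\le b$ and total variance $\sigma^2$. Then $\mathbb E|\sum_jX_j|$ is within $b$ of $\sigma\sqrt{2/\pi}$.*

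Indeed, [20] bounds the Wasserstein distance from $\sum_jX_j$ to $N(0,\sigma^2)$ by $\sum_j\mathbb E|X_j|^3/\sigma^2$.

For $h^1,\dots,h^d\in E$, let $\operatorname{vol}(h^1,\dots,h^d)$ be the maximum of $|\det[\ell_s(h^t)]|$ over linear functionals $\ell_1,\dots,\ell_d$ of norm at most one. By multilinearity, it suffices to use functionals of the form $h\mapsto h_i(a)-h_i(a')$. For a fixed game, this quantity is comparable to Euclidean volume.

Let $(D,\kappa)$ be any one of the following pairs:

- **(a)** $D=\dfrac{n}{4\tau^2}$ and $\kappa=1$;
- **(b)** $D=\dfrac1{4\tau^2(1-\alpha)}$ and $\kappa=1$, if $n=2$ and $\alpha<1$;
- **(c)** $D=\dfrac n{2\pi(\tau-1)^2}$ and $\kappa=1-\dfrac1\tau$, if $\tau>1$.

**Lemma III.3.** *For each integer $d\ge1$ there is a constant $C_d$, depending only on $d$, such that in every game, for all $\theta\in E$ and $k\ge0$,*
$$\operatorname{vol}\big(\partial T^k(\theta)h^1,\dots,\partial T^k(\theta)h^d\big)\le C_d\,e^{-\kappa\alpha(d-D)k/2}\prod_{l=1}^d\|h^l\|.$$

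*Proof.* Scale so that $\|h^l\|\le1$. At each step, collect the $d$ current tangent vectors into maps $x_i:\mathcal A_i\to\mathbb R^d$, each defined up to an additive constant vector. We track an ellipsoid containing the points $x_i(a)$.

Say that a $d\times d$ matrix $M\succeq0$ *encloses* $x_i$ if, for some choice of the constant, $x_i(a)x_i(a)^\top\preceq M$ for all $a$. Initially $dI$ encloses every $x_i$. If $M$ encloses every $x_i$, Hadamard's inequality gives
$$\operatorname{vol}\le2^d\sqrt{\det M}.\tag{3}$$
If $M$ is ever singular, the volume is zero from then on, so we assume $M\succ0$.

Let $V_j$ be the covariance matrix of $x_j$ under the current policy $\pi_j$, and let $V=\sum_jV_j$. Whenever $M$ encloses $x_j$,
$$\operatorname{tr}(M^{-1}V_j)\le\mathbb E_{\pi_j}\big[x_j^\top M^{-1}x_j\big]\le1.\tag{4}$$
This bound involves neither $d$ nor the number of actions.

By (1), the next maps are $x_i^+=(1-\alpha)x_i+\alpha z_i$, where for every $u\in\mathbb R^d$ and every $a$,
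$$|\langle u,z_i(a)\rangle|\le\frac1{2\tau}\,\mathbb E\Big|\sum_{j\ne i}\langle u,x_j(a_j)-\mathbb Ex_j\rangle\Big|.\tag{5}$$
Cauchy–Schwarz with independence, and convexity of the square, give
$$z_iz_i^\top\preceq\frac1{4\tau^2}\sum_{j\ne i}V_j,\qquad x_i^+x_i^{+\top}\preceq(1-\alpha)x_ix_i^\top+\alpha z_iz_i^\top.\tag{6}$$

*Case (a).* By (6), the matrix $M^+=(1-\alpha)M+\alpha V/(4\tau^2)$ encloses every $x_i^+$. By (4),
$$\operatorname{tr}(M^{-1}M^+)\le d-\alpha(d-D).$$
Applying $\lambda\le e^{\lambda-1}$ to the eigenvalues of $M^{-1}M^+$ gives $\det M^+\le e^{-\alpha(d-D)}\det M$. Iterate and use (3).

*Case (c).* The summands in (5) are bounded by $2\sqrt{u^\top Mu}$. Lemma III.2 and the inequality $(p+q)^2\le p^2/\kappa+q^2/(1-\kappa)$ give
$$\langle u,z_i(a)\rangle^2\le\Big(\sqrt{\tfrac{u^\top Vu}{2\pi\tau^2}}+\tfrac{\sqrt{u^\top Mu}}\tau\Big)^2\le\frac{u^\top Vu}{2\pi\tau^2\kappa}+\frac{u^\top Mu}\tau .$$
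Hence $M^+=(1-\kappa\alpha)M+\kappa\alpha V/(2\pi(\tau-1)^2)$ encloses every $x_i^+$. Conclude as in case (a), with $\kappa\alpha$ in place of $\alpha$.

*Case (b).* Keep a separate matrix $M_i$ enclosing $x_i$. By (6), we may take
$$M_1^+=(1-\alpha)(M_1+\alpha DV_2),\qquad M_2^+=(1-\alpha)(M_2+\alpha DV_1).$$
We use the potential $\Phi=\log|\det(M_1+\sqrt{-1}\,M_2)|$ and differentiate it along the path $(M_1+tV_2,\;M_2+tV_1)$, $t\ge0$.

At a given $t$, change coordinates in $\mathbb R^d$ so that these two matrices are $\operatorname{diag}(c_l)$ and $\operatorname{diag}(s_l)$, with $c_l,s_l>0$ and $c_l^2+s_l^2=1$. They still enclose $x_1$ and $x_2$. By (4) and $c_ls_l\le\frac12$,
$$\frac{\mathrm d\Phi}{\mathrm dt}=\sum_l\big(c_l(V_2)_{ll}+s_l(V_1)_{ll}\big)=\sum_lc_ls_l\Big(\frac{(V_2)_{ll}}{s_l}+\frac{(V_1)_{ll}}{c_l}\Big)\le1.$$
Therefore $\Phi^+\le\Phi+d\log(1-\alpha)+\alpha D\le\Phi-\alpha(d-D)$.

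Finally, $M_1+M_2$ encloses both maps. The same diagonalization shows that $\det(M_1+M_2)\le2^{d/2}e^\Phi$, so (3) applies. ∎

**Theorem III.4.** *In every game, for every $\tau>0$ and every $0<\eta\le1/\tau$,*
$$\dim_B\Omega\le\frac n{4\tau^2}.$$
*More generally, $\dim_B\Omega\le D$ for each applicable choice (a)–(c).*

*Proof.* We may assume $D<\dim E$. Fix a Euclidean norm on $E$. Lemma III.3 gives a constant $C$ such that
$$\mathrm{sv}_d(\partial T^k(\theta))\le Ce^{-\kappa\alpha(d-D)k/2}$$
for all $\theta$, $k$ and integers $0\le d\le\dim E$, the case $d=0$ being trivial. The logarithms of both sides are affine in $d$ between consecutive integers, so the bound holds for real $d$ as well.

For any $d\in(D,\dim E]$, the right side is below one when $k$ is large. Apply Lemma III.1 to $T^k$ and let $d\downarrow D$. ∎

For example, two agents with $\tau=0.1$ and a small step size have at most about $25$ long-run degrees of freedom, whether they have a hundred actions or a billion.

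Two consequences follow from standard results. By [21], almost every collection of more than $2D$ linear statistics of the logits determines the joint policy on $\Omega$. Also, in case (a), Lemma III.3 bounds the sum of the $d$ largest Lyapunov exponents by $\alpha(D-d)/2$. Ruelle's inequality [22] and the variational principle then bound the topological entropy by $\eta n/(8\tau)$.

### C. Convergence Analysis

If $D<1$, Lemma III.3 with $d=1$ makes an iterate of $T$ a contraction. The QRE is then unique and convergence is linear, as in [1]. We now show that $D<2$ already suffices for convergence. Put
$$\bar\tau_2=\frac1{\sqrt8},\qquad\bar\tau_n=\min\Big\{\sqrt{\frac n8},\;1+\sqrt{\frac n{4\pi}}\Big\}\quad(n\ge3).$$

**Theorem III.5.** *Let $\tau>\bar\tau_n$. There are $\eta_0,C>0$, depending only on $n$ and $\tau$, such that for every $n$-agent game, every $\eta\le\eta_0$ and every initial policy, $\pi^k$ converges to a QRE and*
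$$\sum_{k\ge0}\text{QRE-gap}(\pi^k)\le\frac{C\,(1+\|\theta^0\|^2)}\eta.\tag{7}$$
*For Lebesgue-almost every game, all these trajectories converge linearly, at a rate that may depend on the game.*

The proof closes a trajectory into a loop. A trajectory that keeps moving gives the policy gradient a large circulation around this loop. But the loop is almost invariant under $T$, and area contraction then keeps its circulation bounded.

*Proof.* Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $n$ and $\tau$, and $\alpha$ is small in terms of them. One of (a)–(c) then has $D\le2-c$.

Define the one-form
$$\omega_\theta(h)=\sum_i\operatorname{Cov}_{\pi_i}\big(v_i(\theta),h_i\big).$$
Derivatives of expectations with respect to logits are joint cumulants, which are bounded in terms of oscillations. Hence $v$, $\partial B$, $\partial^2B$, $\omega$ and $\partial\omega$ have norm at most $C$ on $K$.

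It follows that $|\mathrm d\omega(h,g)|\le C\operatorname{vol}(h,g)$ on $K$. To see this, note that both sides scale by the determinant under a change of basis of $\operatorname{span}(h,g)$. An Auerbach basis of that plane consists of unit vectors and has volume at least one.

*Step 1: movement creates circulation.* Suppose first that $\theta^0\in K$, and fix $N$. Put
$$v^k=v(\theta^k),\qquad F_k=\omega_{\theta^k}(v^k)=\sum_i\operatorname{Var}_{\pi_i^k}(v_i^k),\qquad X=\alpha\sum_{k<N}\|v^k\|^2.$$
Taylor's formula gives
$$v^{k+1}=(1-\alpha)v^k+\alpha\,\partial B(\theta^k)v^k+O(\alpha^2\|v^k\|^2),$$
and (1) gives $\|\partial B(\theta^k)v^k\|\le\sqrt{F_k}/\tau$. By convexity,
$$\|v^{k+1}\|^2\le(1-\alpha)\|v^k\|^2+C\alpha\big(F_k+\alpha^2\|v^k\|^2\big).$$
Summing over $k<N$ yields $X\le C+C\alpha\sum_{k<N}F_k$.

Let $\gamma_k$ be the segment from $\theta^k$ to $\theta^{k+1}$, and $\chi$ the segment from $\theta^0$ to $\theta^N$. Let $\Gamma=\sum_{k<N}\gamma_k-\chi$ be the resulting closed polygon. We have $\int_{\gamma_k}\omega=\alpha F_k+O(\alpha^2\|v^k\|^2)$ and $\int_\chi\omega=O(1)$. After absorbing a term $C\alpha X$, we obtain
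$$X\le C+C\Big|\oint_\Gamma\omega\Big|.\tag{8}$$

*Step 2: the circulation is bounded.* For a closed curve $Z$ in $K$, define
$$\Lambda(Z)=\alpha\sum_{m\ge0}\oint_{T^mZ}\omega .$$
Suppose $Z$ is the boundary of a smooth map $\psi:[0,1]^2\to K$. Apply Stokes' theorem to $T^m\circ\psi$ and use Lemma III.3 with $d=2$. This gives
$$|\Lambda(Z)|\le C\alpha\sum_{m\ge0}e^{-c\alpha m}\sup\big(\|\partial_1\psi\|\|\partial_2\psi\|\big)\le C\sup\big(\|\partial_1\psi\|\|\partial_2\psi\|\big).\tag{9}$$
The polygon $\Gamma$ bounds a finite union of triangles in $K$, so the series for $\Lambda(\Gamma)$ converges. Telescoping gives $\alpha\oint_\Gamma\omega=\Lambda(\Gamma-T\Gamma)$. We decompose
$$\Gamma-T\Gamma=\sum_{k<N}(\gamma_{k+1}-T\gamma_k)+(\gamma_0+T\chi-\gamma_N-\chi).$$

The last curve bounds $\psi(s,t)=\chi(s)+t\alpha v(\chi(s))$. By (9) it contributes at most $C\alpha$.

The curves $\gamma_{k+1}$ and $T\gamma_k$ have the same endpoints and have speed at most $C\alpha\|v^k\|$. They are within $C\alpha^3\|v^k\|^2$ of each other, because $\partial^2T=\alpha\,\partial^2B$. Applying (9) to the straight-line homotopy, their difference contributes at most $C\alpha^4\|v^k\|^3$.

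Hence $|\oint_\Gamma\omega|\le C+C\alpha^2X$. With (8), this gives $X\le C$ for every $N$.

For general $\theta^0$, (2) shows that $\|v^k\|\le3(1-\alpha)^k\|\theta^0\|$ while $\theta^k\notin K$. These steps add at most $9\|\theta^0\|^2$ to $\alpha\sum_k\|v^k\|^2$. Finally, Hoeffding's lemma gives
$$\text{QRE-gap}(\pi^k)=\tau\max_i\log\mathbb E_{\pi_i^k}e^{\,v_i^k-\mathbb Ev_i^k}\le\tau\|v^k\|^2/8,$$
which proves (7).

*Step 3: convergence to a point.* Since $v^k\to0$, the limit points of the trajectory form a compact connected set of QREs. Let $\theta^*$ be one of them and put $A=\partial T(\theta^*)$.

By Lemma III.3 with $d=2$, the product of any two eigenvalues of $A$, counted with multiplicity, has modulus below one. Also $\|A-I\|\le C\alpha<1$. So either $A$ has no eigenvalue on the unit circle, or $1$ is a simple eigenvalue and all the others have modulus below one.

Suppose the trajectory does not converge. Then $\theta^*$ is a non-isolated zero of $v$, so the second alternative holds. Write $v=(x,y)$, where $x$ is the component along the eigenvalue $1$ and $y$ is the component in the stable subspace. Since $\partial v(\theta^*)=(A-I)/\alpha$, we have $\partial x(\theta^*)=0$, and $y$ is a submersion near $\theta^*$.

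Thus $\{y=0\}$ is locally an analytic curve. The analytic function $x$ has a non-isolated zero on this curve, so it vanishes there identically. It follows that $x=o(|y|)$ as $\theta\to\theta^*$.

Moreover, $\alpha v(T\theta)=T(T\theta)-T\theta$ gives $v(T\theta)=(A+o(1))v(\theta)$. In a norm adapted to $A$, the component $y$ therefore contracts by a fixed factor at each step near $\theta^*$. A trajectory that comes close enough to $\theta^*$ has geometrically decreasing steps, stays nearby, and converges. This is a contradiction.

*Step 4: linear rate.* Adding functions of $a_i$ alone to the rewards $r_i$ shifts $v$ by an arbitrary constant vector. By the theorems of Sard and Fubini, zero is a regular value of $v$ for almost every game. In such a game $1$ is not an eigenvalue of $A$, so the limit is hyperbolic. The trajectory eventually lies on its local stable manifold and converges linearly. ∎

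## IV. TIGHTNESS RESULTS

We now match the bounds of Section III with explicit games. We use the local unstable and center-stable manifold theorems [23], which do not require the map to be invertible.

Several of the games use the action set $\mathcal X_d=\{\pm e_1,\dots,\pm e_d\}\subset\mathbb R^d$ and logits $\theta_i(a)=\langle a,y_i\rangle$. The mean action is then $y_i/d+O(|y_i|^3)$. The functions $\operatorname{sign}$ and $\tanh$ act coordinatewise, with $\operatorname{sign}0=0$.

### A. Hadamard and Majority Games

**Theorem IV.1.** *In each of the following cases, there is a game with $\dim_H\Omega\ge d$ for every step size:*

1. *$n=2$, and $d<1/(4\tau^2)$ is the order of a Hadamard matrix;*
2. *$n$ is arbitrary, and $d$ is a positive integer with $d<\dfrac{n-1}{2\pi(\tau+1/2)^2}$.*

*Proof.* Use the actions $\mathcal X_d$. In both games below, $\theta=0$ is a QRE. It suffices to show that $\partial B(0)$ has a real eigenvalue above one with multiplicity at least $d$. The local unstable manifold of $T$ then has dimension at least $d$. It lies in $\Omega$ because its points have bounded backward orbits.

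In case 1, let $H$ be the Hadamard matrix and put $r_1=r_2=(1+a_1^\top Ha_2)/2$. Then $\partial B(0)$ maps $(y_1,y_2)$ to $(Hy_2,H^\top y_1)/(2\tau d)$. It has the eigenvalue $1/(2\tau\sqrt d)>1$ with multiplicity $d$.

In case 2, put $S_i=\sum_{j\ne i}a_j$ and $r_i=(1+\langle a_i,\operatorname{sign}S_i\rangle)/2$. Write $\mathbb E_0$ for expectation under uniform play. On the subspace $y_1=\dots=y_n$, the Jacobian $\partial B(0)$ is
$$\frac{\mathbb E_0[\operatorname{sign}(S_i)S_i^\top]}{2\tau}=\frac\mu{2\tau}I,\qquad\mu:=\mathbb E_0|S_{i,1}|\ge\sqrt{\frac{2(n-1)}{\pi d}}-1.\tag{10}$$
The inequality is Lemma III.2, and the hypothesis gives $\mu>2\tau$. ∎

Hadamard matrices exist in all orders $2^s12^t$, and the ratio of consecutive such orders tends to one. So bound (b) is asymptotically exact as $\tau,\alpha\to0$. Bound (c) is asymptotically exact as $\tau\to\infty$ and $n/\tau^2\to\infty$.

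For $d=1$, the symmetric response map in these games is odd and bounded, with slope above one at zero. It therefore has at least three fixed points. Uniqueness of the QRE thus fails for $\tau<1/2$ when $n=2$, and for $\tau<\sqrt{(n-1)/(2\pi)}-1/2$ in general. For $n=2$ and for large $n$, no argument based on uniqueness can reach the range of Theorem III.5.

The attractor also contains orbits that connect equilibria. The next theorem shows that the long-run behavior of a single trajectory can have equally large dimension. Its proof is in Appendix A.

**Theorem IV.2.** *Fix an even $n$ and $\alpha\in(0,1]$, and let $\tau\to0$. There is a game with a trajectory whose set of limit points has Hausdorff dimension at least $(1-o(1))\,n/(8\tau^2)$. For $\alpha=1$, the dimension can be made at least $(1-o(1))\,n/(4\tau^2)$.*

In particular, the constant $1/4$ in Theorem III.4 cannot be improved.

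### B. Games Below the Convergence Threshold

We allow each agent to run a more general algorithm than NPG.

**Definition IV.1 (Regular Learner).** A learner for agent $i$ keeps a finite-dimensional state $\xi$, plays $\Pi(\xi)$, and updates $\xi^+=\Psi(\xi,\bar r_i)$, where $\Pi$ and $\Psi$ are $C^1$. It is *regular* if it has a rest point $\xi^*$ for the reward vector $\frac12\mathbf 1$ such that:

1. $\partial_\xi\Psi(\xi^*,\frac12\mathbf 1)$ has spectral radius below one;
2. for each fixed reward vector near $\frac12\mathbf 1$, the rest point near $\xi^*$ plays the logit response;
3. permutations of $\mathcal A_i$ act linearly on the states, fix $\xi^*$, and commute with $\Pi$ and $\Psi$.

In words, the learner solves its own problem stably when the other agents stand still, and it ignores action labels. Examples are NPG, softmax policy gradient, damped logit response, and their momentum and optimistic variants, with any parameters satisfying condition 1.

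**Theorem IV.3.** *Suppose that $n=2$ and $\tau<1/\sqrt8$, or that $n$ exceeds an absolute constant and $\tau<\sqrt{(n-1)/(4\pi)}-1/2$. There is a game with four actions per agent whose only QRE is the uniform policy, and which has the following properties.*

1. *For any regular learners, possibly different across agents, the Jacobian of the joint update at $(\xi_1^*,\dots,\xi_n^*)$ has a real eigenvalue above one.*
2. *Under NPG with any $\eta<1/\tau$, the QRE-gap fails to tend to zero for almost every initial policy.*

*Proof.* For an orthonormal basis $p,q$ of $\mathbb R^2$ and a small $\phi>0$, put
$$L=(1+\phi^2)(I+\phi\,pq^\top).$$
For $n=2$, use the actions $\{\pm1\}^2$ and the rewards
$$r_1=\tfrac12+\tau\,a_1^\top LOa_2,\qquad r_2=\tfrac12+\tau\,a_2^\top O^\top a_1 .$$
Here $O$ is a rotation by an angle close to, but different from, $45^\circ$. At $45^\circ$ we have $|a_1^\top Oa_2|=\sqrt2$. Since $\tau\sqrt2<\frac12$, the rewards lie in $[0,1]$ when the angle is close enough and $\phi$ is small.

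For large $n$, use the actions $\mathcal X_2$ and the rewards
$$r_i=\tfrac12+\frac\tau\mu\langle a_i,L\operatorname{sign}S_i\rangle,$$
with $\mu$ as in (10) for $d=2$. Since $\mu>2\tau$, these also lie in $[0,1]$ for small $\phi$.

Appendix B shows that, for suitable $p,q$ and all small $\phi$, the uniform policy is the only QRE of either game.

*Property 1.* At the uniform policy, $\bar r_i=\frac12\mathbf 1$. Let $f_i(a)=\langle a,p\rangle$, except that $f_2(a)=\langle a,O^\top p\rangle$ in the two-agent game. The entries of each $f_i$ sum to zero. Since $Lp=(1+\phi^2)p$, a logit perturbation $(c_if_i)_i$ changes $\bar r_i$ to first order by $\tau(Ac)_if_i$, where
$$A=\begin{pmatrix}0&1+\phi^2\\1&0\end{pmatrix}\qquad\text{or}\qquad A=\frac{1+\phi^2}{n-1}(\mathbf 1\mathbf 1^\top-I).$$
In both cases $A$ has real spectrum and exactly one eigenvalue above one, and $\det(I-A)<0$.

For real $\zeta\ge1$, consider the transfer matrix of learner $i$,
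$$\partial\Pi_i\,(\zeta I-\partial_\xi\Psi_i)^{-1}\partial_{\bar r}\Psi_i .$$
It is continuous in $\zeta$ by condition 1, and it commutes with permutations by condition 3. On vectors with zero sum, it therefore equals a real scalar $g_i(\zeta)$ times the derivative of the logit response. Condition 2 gives $g_i(1)=1$, and $g_i(\zeta)\to0$ as $\zeta\to\infty$.

Hence $\det(I-\operatorname{diag}(g_i(\zeta))A)$ changes sign, and it vanishes at some $\zeta>1$. Let $c\ne0$ be a null vector, and perturb the state of learner $i$ by
$$(\zeta I-\partial_\xi\Psi_i)^{-1}\partial_{\bar r}\Psi_i\;\tau(Ac)_if_i .$$
This changes its logits by $g_i(\zeta)(Ac)_if_i=c_if_i$, and so changes the rewards by $\tau(Ac)_if_i$. The perturbation is therefore an eigenvector of the joint Jacobian with eigenvalue $\zeta$.

*Property 2.* Trajectories are bounded and the QRE is unique. So if the gap tends to zero, then $\theta^k\to0$. The trajectory then eventually lies on the local center-stable manifold of $0$, which is a null set by property 1.

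The map $T$ is analytic. By (1), $\partial T\to(1-\alpha)I$ as the policy approaches a pure profile, so $\det\partial T\neq0$ almost everywhere. Preimages of null sets under $T$ are therefore null, and the claim follows. ∎

Theorems III.5 and IV.3 together locate the threshold.

**Corollary IV.4.** *Let $\tau_c(n)$ be the infimum of those $\tau$ for which NPG, with all sufficiently small step sizes, converges in every $n$-agent game from every initial policy. Then*
$$\tau_c(2)=\frac1{\sqrt8},\qquad\tau_c(n)=\sqrt{\frac n{4\pi}}+O(1).$$

Theorem IV.3 does not cover rules that are internally unstable or that use action labels. Such rules can stabilize mixed equilibria [12].

## V. CONCLUSIONS AND FUTURE WORKS

We have shown that entropy regularization confines independent NPG to at most $n/(4\tau^2)$ long-run degrees of freedom in any game, and that this bound is sharp. When the refined bounds fall below two, NPG with a small step size converges. For two agents, no regular learner works in all games with less regularization. For many agents, none improves the threshold by more than an additive constant.

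The exact value of $\tau_c(n)$ for fixed $n\ge3$ remains open, as does the largest step size for which Theorem III.5 holds. It would also be useful to extend the volume estimate to Markov games and to sampled rewards.

## APPENDIX

### A. Proof of Theorem IV.2

We let a chaotic scalar variable drive a weakly contracting copy of the Hadamard game. The covering argument is in the spirit of the blenders of Bonatti and Díaz [24]. We first take $n=2$.

*The game.* Choose a Hadamard matrix $H$ of order $d=(1-o(1))/(4\tau^2)$ with $\tau\sqrt d+60\tau/\alpha<\frac12$, and put $O=H/\sqrt d$. Let $U$ be an orthogonal matrix close to $I$ with simple eigenvalues. Let $u$ be a unit cyclic vector, meaning that $u,Uu,\dots,U^{d-1}u$ span $\mathbb R^d$. We will choose $\rho<1$ close to one, and then $\epsilon>0$ small.

Define $P$ by $(1-\alpha)I+\alpha P=\rho U$, and set
$$P_1=PO^\top,\qquad P_2=OP,\qquad u_1=2u,\qquad u_2=0.$$
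Agent $i$ plays $(a_i,b_i,b_i')\in\mathcal X_d\times\{\pm1\}^2$. With $j$ the other agent, its reward is
$$r_i=\tfrac12+\tau d\,a_i^\top P_ia_j+\frac\tau\alpha\Big[\epsilon\,b_j\langle a_i,u_i\rangle+(b_i+b_i')(10-20b_jb_j')\Big].$$
This lies in $[0,1]$ when $\rho U$ is close to $I$ and $\epsilon$ is small.

NPG preserves logits of the form $\langle a_i,y_i\rangle+z(b_i+b_i')$. Put $s=(y_1+O^\top y_2)/(2\epsilon)$ and $w=(y_1-O^\top y_2)/(2\epsilon)$. The update becomes
$$\begin{aligned}z^+&=f(z):=(1-\alpha)z+10-20\tanh^2z,\\ s^+&=\rho Us+u\tanh z+O(\epsilon^2),\\ w^+&=Qw+u\tanh z+O(\epsilon^2),\end{aligned}$$
where $Q=2(1-\alpha)I-\rho U$. The error terms depend only on $(s,w)$, and are $O(\epsilon^2)$ in $C^1$ on bounded sets.

If $\alpha<1$, then $\|Q\|<\rho$ once $\rho U$ is close to $I$. If $\alpha=1$, then $Q=-\rho U$, and we absorb $w$ into $s$. This replaces $d$, $U$, $u$ by $2d$, $\operatorname{diag}(U,-U)$, $(u,u)$. The new vector is cyclic because $U$ and $-U$ have disjoint spectra.

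In both cases, it suffices to find a trajectory whose $s$-coordinate accumulates at every point of a ball.

*The scalar variable.* We have $f(0)>2$ and $f(\pm2)<-2$. If $|z|\le2$ and $|f(z)|\le2$, then $\tanh^2z\in[0.3,0.7]$. At such points $|f'(z)|>5$, and $f'$ has the sign of $-z$.

The points whose orbits stay in $[-2,2]$ therefore form a Cantor set $\mathcal C$, on which $f$ is conjugate to the full shift on two symbols. Each point of $\mathcal C$ has one positive and one negative preimage in $\mathcal C$. Also $\frac12\le|\tanh z|\le1$ on $\mathcal C$.

*Bounded backward orbits.* Fix $z_0\in\mathcal C$ and a target $p_0\in\mathbb R^d$. Consider a recursion
$$p_{m+1}=(\rho U)^{-1}(p_m-u\tanh z_{m+1})+\mathrm{err}_m,\tag{11}$$
where $z_{m+1}\in\mathcal C$ is a preimage of $z_m$ with $z_{m+1}\langle p_m,u\rangle\ge0$.

If $\rho=1$ and the errors vanish, then
$$|p_{m+1}|^2\le|p_m|^2-|\langle p_m,u\rangle|+|u|^2,\qquad|p_{m+l}-U^{-l}p_m|\le l|u|.$$
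Cyclicity gives $\sum_{l<d}|\langle p,U^lu\rangle|\ge c|p|$ for some $c>0$. Therefore
$$|p_{m+d}|^2\le|p_m|^2-c|p_m|+C,$$
with $c,C$ depending only on $U$ and $u$.

Choose $R$ with $\min(cR,R^2)\ge C+1$. For $\rho$ close to one and small errors, the last estimate holds with $C+1$ in place of $C$ whenever $|p_m|\le R$. Its right side is convex in $|p_m|$, so it is then at most $R^2$. Thus $|p_0|\le R$ keeps the whole sequence in a fixed bounded set. Fix such a $\rho<1$.

We now account for $w$ and the nonlinear terms. Let $\mathcal W$ be the ball $|w|\le2/(1-\|Q\|)$, or a single point if $\alpha=1$. For bounded $s$ and small $\epsilon$, the update keeps $w$ in $\mathcal W$. Define maps $\varphi_m:\mathcal W\to\mathbb R^d$ as follows. Put $\varphi_0\equiv p_0$ and $p_m=\varphi_m(0)$, and choose $z_{m+1}$ as above. Let $\varphi_{m+1}(w)$ be the solution $s$ of
$$s^+=\varphi_m(w^+),$$
where $(s^+,w^+)$ is the update of $(s,w)$ with $z=z_{m+1}$.

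Fix a small $\delta>0$ and suppose $\varphi_m$ is $\delta$-Lipschitz. For small $\epsilon$, the contraction principle gives a unique solution in a fixed large ball. Its Lipschitz constant in $w$ is at most $\delta\|Q\|/\rho+O(\epsilon^2)\le\delta$. Moreover, (11) holds with errors $O(\delta+\epsilon^2)$. By induction, all $\varphi_m$ exist and are uniformly bounded.

By construction, the orbit starting at $(z,s,w)=(z_m,p_m,0)$ has $s=p_0$ after $m$ steps.

*The trajectory.* The linear part of the $(s,w)$ update has norm at most $\rho<1$. For small $\epsilon$, these updates are therefore contractions, with a common factor $\lambda<1$, of a fixed ball containing all the points above.

Start in that ball, with a value of $z$ whose orbit is dense in $\mathcal C$. For each $m$, this orbit comes arbitrarily close to $z_m$ at arbitrarily late times. After $m$ further steps, $s$ is within $O(\lambda^m)$ of $p_0$. Since $m$ and $p_0$ are arbitrary, the limit set projects onto a set containing the ball $\{|s|\le R\}$. Its Hausdorff dimension is thus at least the dimension of $s$.

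For even $n$, split the agents into $n/2$ pairs playing separate copies of this game. Choose the scalar variables to have a jointly dense orbit, which is possible because a product of full shifts is a full shift. The limit set then projects onto a product of $n/2$ balls. ∎

### B. Uniqueness of the QRE in Theorem IV.3

In both games, $r_i-\frac12$ is linear in $a_i$. Every QRE therefore has logits $\langle a,y_i\rangle$ with $y_i\in\mathbb R^2$. We reduce the QRE equations to one equation in the plane.

*Two agents.* The equations are $y_1=LO\tanh y_2$ and $y_2=O^\top\tanh y_1$. So $x=y_1$ solves $x=LG(x)$, where $G(x)=O\tanh(O^\top\tanh x)$. We have
$$G(x)=x-\nabla W(x)+O(|x|^5)\tag{12}$$
with $W(x)=(\|x\|_4^4+\|O^\top x\|_4^4)/12$.

If $O$ rotates by $\beta$, then $W(\cos t,\sin t)=\frac18+\frac1{48}\big(\cos4t+\cos4(t-\beta)\big)$. This is not constant, because $\beta$ is close to but different from $45^\circ$.

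*Many agents.* The equations are $y_i=L\,\mathbb E[\operatorname{sign}S_i]/\mu$. The laws of $S_i$ and $S_j$ differ in only one summand, which has parameter $y_j$ in the first and $y_i$ in the second. Hence $|y_i-y_j|\le(C/\mu)|y_i-y_j|$ for an absolute constant $C$. For large $n$, all $y_i$ are therefore equal.

Put $\sigma^2=(n-1)/2$, $x=\sigma y_1$ and $Y=S_1/\sigma$. Then $x=LG_n(x)$, where
$$G_n(x)=\frac{\mathbb E_0[\operatorname{sign}(Y)e^{\langle x,Y\rangle}]}{\mathbb E_0[e^{\langle x,Y\rangle}]\;\mathbb E_0|Y_1|}.$$
The maps $G_n$ are odd and uniformly bounded, and $\partial G_n(0)=I$. The vector $Y$ is uniformly sub-Gaussian and converges in law to a standard Gaussian. So $G_n$ converges locally uniformly, with all derivatives, to the map
$$G(x)_l=\int_0^{x_l}e^{-t^2/2}\,\mathrm dt.$$
This map satisfies (12) with $W(x)=\|x\|_4^4/24$.

*Choice of $p,q$.* In both cases $G$ is odd and bounded, with $|G(x)|<|x|$ for $x\ne0$. The quartic form $W$ is convex, positive away from zero, and not constant on the unit circle. Choose orthonormal $p,q$ with $\langle q,\nabla W(p)\rangle>0$.

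Write $x=sp+tq$. By convexity, $\langle q,\nabla W(x)\rangle$ is nondecreasing in $t$. Also $\langle q,\nabla W(q)\rangle=4W(q)>0$. Homogeneity and compactness now give
$$\langle q,\nabla W(x)\rangle\ge c|x|^3\qquad\text{for }s,t\ge0.\tag{13}$$

*No nonzero solutions.* Suppose there is a sequence of nonzero solutions $x$ with $\phi\to0$, and with $n\to\infty$ in the many-agent case. The solutions are bounded, and any limit point satisfies $x=G(x)$. Hence $x\to0$. By oddness, we may assume $s\ge0$.

Put $\delta=\phi^2/(1+\phi^2)$. Since $L^{-1}=(I-\phi pq^\top)/(1+\phi^2)$, the equation becomes
$$\nabla W(x)+o(|x|^3)=x-L^{-1}x=\delta\Big(x+\frac t\phi\,p\Big).\tag{14}$$

Suppose $t\ge0$ along a subsequence. By (13), the $q$-component of (14) gives $\delta t\ge c|x|^3/2$. The $p$-component gives $\delta t/\phi\le C|x|^3$. These are incompatible as $\phi\to0$.

Suppose instead that $t<0$ along a subsequence. Taking the inner product of (14) with $x$ gives
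$$4W(x)+o(|x|^4)=\delta\big(|x|^2+st/\phi\big)\le\delta|x|^2,$$
so $|x|^2\le C\delta$. The $p$-component of (14) then gives $|t|/\phi\le C|x|$, and hence $x/|x|\to p$. The $q$-component of the left side of (14) is therefore eventually positive, while that of the right side is $\delta t<0$.

Both cases are contradictory. So for all small $\phi$, and all large $n$ in the many-agent case, the only QRE is the uniform policy. ∎
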